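# Global Convergence and Optimal Evaluation Complexity of a Regularized Modified Newton-PAGSOR Method for Complex Symmetric Nonlinear Systems on a Ball

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study holomorphic systems $F(u)=0$ whose Jacobian matrices have symmetric positive semi-definite real and imaginary parts with a positive definite sum. We assume only that this holds on a Euclidean ball which is centered at the initial guess and contains a solution. We prove that a regularized modified Newton-PAGSOR method then reduces the relative energy error to $\varepsilon$ with $O(\ln(1/\varepsilon))$ evaluations and real positive definite solves. The constant is absolute: it does not depend on the dimension, the conditioning, or the position of the solution. On the unit ball, with $-\ln(1-\|u_*\|^2)\leqslant L$, we also determine the best worst-case convergence factor per function value among deterministic methods using $J$ Jacobians and $N\geqslant J$ function values. For unrestricted dimension it is $\min\{1,\sqrt{L/J}\}$, up to absolute constants. Finally, we show that the same hypotheses on a polydisc force deterministic methods to use a power of $1/\varepsilon$ evaluations in high dimension.

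**Keywords** Complex symmetric Jacobian matrix · Modified Newton method · Preconditioned accelerated generalized successive overrelaxation (PAGSOR) · Global convergence · Lower complexity bounds

**Mathematics Subject Classification** 65H10 · 65F10 · 65Y20

## 1 Introduction

We are concerned with the nonlinear system

$$F(u)=0, \tag{1}$$

where $F$ maps an open convex set $\mathbb D\subset\mathbb C^n$ into $\mathbb C^n$ and is complex differentiable, that is, holomorphic. Its Jacobian matrix is supposed to satisfy

$$F'(u)=W(u)+\mathrm iT(u),\qquad W(u)\succeq0,\quad T(u)\succeq0,\quad H(u):=W(u)+T(u)\succ0, \tag{2}$$

with real symmetric $W(u)$ and $T(u)$. Such systems are commonly solved by steps of the form

$$F'(z)d_k=-F(u_k),\qquad u_{k+1}=u_k+d_k, \tag{3}$$

where $z$ is the current or an earlier iterate. The choice $z=u_k$ gives the Newton method, and renewing $z$ at every second step gives the modified Newton method of [5].

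The structure (2) allows the linear system in (3) to be solved through real positive definite systems. The generalized successive overrelaxation (GSOR) method of Bai, Parlett, and Wang [3] was adapted for this purpose in [17]. It was then preconditioned by Hezari et al. [9] and extended to the three-parameter PAGSOR method by Huang et al. [10].

For nonlinear problems, the Newton-HSS method [2] started a long line of inner-outer iterations, including the Newton-MHSS method [19] and the modified Newton-GSOR method [15]. Guo and Duff [8] proved semilocal convergence of Newton-HSS and global convergence of a backtracking variant. Ma, Wu, and Song [11] introduced the modified Newton-PAGSOR method and proved its local convergence. Their radius depends on a Hölder constant and on bounds for the Jacobian and its inverse. They observed iteration counts and parameters that barely change with the problem size, and left semilocal convergence and parameter selection open. To our knowledge, no earlier bound on the work needed for (1)–(2) is free of such constants, and it was not known how fast any method can be on this class.

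We settle these two questions when $\mathbb D$ is the Euclidean unit ball $\mathbb B$ and $u_0=0$. This also covers every ellipsoid $\|R(u-u_0)\|<1$ with $R$ real and nonsingular, because $w\mapsto R^{-\mathrm T}F(u_0+R^{-1}w)$ again satisfies (2). The solution $u_*$ may lie anywhere in $\mathbb B$. With $\|h\|_M=(h^*Mh)^{1/2}$, we measure accuracy by

$$\operatorname{err}(u)=\frac{\|u-u_*\|_{H(0)}}{\|u_*\|_{H(0)}}. \tag{4}$$

Our results are the following.

(a) A regularized modified Newton-PAGSOR method satisfies $\operatorname{err}(u_k)\leqslant C_0q^k$ with a bounded number of real solves per step. The constants $C_0$ and $q<1$ are absolute.

(b) Let $e(N,J,L)$ be the least worst-case error of a deterministic method that evaluates $F$ at $N$ points and $F'$ at no more than $J$ of them, where $1\leqslant J\leqslant N$. The worst case is over all dimensions and all systems with $-\ln(1-\|u_*\|^2)\leqslant L$. Then

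$$\Big(10^{-5}\min\{1,\sqrt{L/J}\}\Big)^N\leqslant e(N,J,L)\leqslant\Big(C_0\min\{1,\sqrt{L/J}\}\Big)^N. \tag{5}$$

(c) For fixed $L<\infty$ and $\varepsilon\to0$, the number of evaluation points that is necessary and sufficient in this model is $(2+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$. Our method attains it with at most $(1+o(1))\ln(1/\varepsilon)/\ln(1+\sqrt2)$ real solves in total. To leading order, this is what its inner iteration needs for a single linear system.

(d) On the polydisc of dimension $n=3N+4$, no deterministic method with $N$ evaluations of $F$ and $F'$ guarantees an error below $n^{-C_2}$, where $C_2$ is absolute. On the ball, $O(\ln n)$ evaluations give this accuracy. Hence (a) does not extend to arbitrary convex domains.

The method follows the Tikhonov path, an idea that goes back to Bakushinskii [4], and uses local norms as interior-point methods do [14]. The closest earlier algorithm is that of Marteau-Ferey, Bach, and Rudi [12] for generalized self-concordant minimization; see also Doikov [6]. Their bounds grow with the product of a distance and a relative Lipschitz constant of the Hessian. Under (2), the analogous constant can blow up at the boundary of $\mathbb B$. Analyticity was used to control Newton's method by Smale [18], through a quantity that depends on the problem. Our main new ingredient is Lemma 3: condition (2) forces the Tikhonov path to obey a Pythagorean inequality in the hyperbolic metric of the ball.

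The lower bounds use the resisting oracle of [13] and chain constructions in the spirit of [1]. Chains that separate gradient from Hessian information appear in [20] for convex functions with Lipschitz Hessians. Our examples must be holomorphic and satisfy (2) up to the boundary, which requires different constructions.

Section 2 describes the method, and Sect. 3 proves its global convergence and the upper bounds. The lower bounds are in Sect. 4, and Sect. 5 concludes.

## 2 The Regularized Modified Newton-PAGSOR (RMN-PAGSOR) Method

We write $\langle a,b\rangle=b^*a$ and use $\|\cdot\|$ for the Euclidean and spectral norms.

### 2.1 The PAGSOR Iteration Method

The PAGSOR method first multiplies a system with matrix $W+\mathrm iT$ by $\omega-\mathrm i$. For $\omega=1$ the result has the form

$$(M+\mathrm iS)d=b_1+\mathrm ib_2,\qquad M\succ0,\quad -M\preceq S\preceq M, \tag{6}$$

with real symmetric $M,S$ and real $b_1,b_2$. Diagonalizing $M^{-1/2}SM^{-1/2}$ shows that

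$$\|h\|_M\leqslant\|(M+\mathrm iS)h\|_{M^{-1}}\leqslant\sqrt2\,\|h\|_M. \tag{7}$$

---

**Algorithm 1** The PAGSOR method for (6)

1: Set $x_0=y_0=0$.

2: For $j=0,\dots,l-1$, solve

$$\begin{cases}Mx_{j+1}=(1-\alpha)Mx_j+\alpha Sy_j+\alpha b_1,\\ My_{j+1}=(1-\beta)My_j-\beta Sx_{j+1}+\beta b_2.\end{cases} \tag{8}$$

3: Return $x_l+\mathrm iy_l$.

---

Each sweep costs two real solves. We always take $\alpha=\beta=2\sqrt2-2$, as recommended in [9], and put $\gamma=1-\alpha=(1+\sqrt2)^{-2}$. The next lemma is a norm version of the spectral estimate in [9].

**Lemma 1** *The output of Algorithm 1 satisfies $\|x_l+\mathrm iy_l-d\|_M\leqslant(1+6l)\gamma^l\|d\|_M$.*

**Proof** In an $M$-orthonormal eigenbasis of $M^{-1}S$, the iteration matrix splits into blocks

$$Q=\begin{pmatrix}\gamma&\alpha s\\-\alpha\gamma s&\gamma-\alpha^2s^2\end{pmatrix},\qquad -1\leqslant s\leqslant1.$$

Since $\alpha^2=4\gamma$, we have $\det Q=\gamma^2$ and $|\operatorname{tr}Q|\leqslant2\gamma$. Both eigenvalues therefore have modulus $\gamma$. The off-diagonal entry of a Schur form of $Q$ has squared modulus $\|Q\|_F^2-2\gamma^2\leqslant4\gamma(1+\gamma)^2<1$. Thus $\|Q^l\|\leqslant\gamma^l+l\gamma^{l-1}\leqslant(1+6l)\gamma^l$. ∎

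### 2.2 The Regularized Modified Newton-PAGSOR Method

Put $G=(1-\mathrm i)F$ and $G_\mu(u)=G(u)+\mu u$. With $S=T-W$, condition (2) becomes

$$G'(u)=H(u)+\mathrm iS(u),\qquad H(u)\succ0,\quad -H(u)\preceq S(u)\preceq H(u). \tag{9}$$

In particular, $G'(z)+\mu I$ has the form (6) for $\mu\geqslant0$. Let $\delta(u)=1-\|u\|^2$. For $u\in\mathbb B$ and $\mu>0$, we measure corrections and residuals by

$$\|h\|_{u,\mu}=\frac{\|h\|_{H(u)+\mu I}}{\sqrt{\mu\delta(u)}},\qquad \|b\|^*_{u,\mu}=\frac{\|b\|_{(H(u)+\mu I)^{-1}}}{\sqrt{\mu\delta(u)}}. \tag{10}$$

Directly from the definition,

$$\|h\|_{u,\mu}\leqslant\|h\|_{u,\theta^2\mu}\leqslant\theta^{-1}\|h\|_{u,\mu},\qquad0<\theta\leqslant1. \tag{11}$$

We need two standard facts about the ball. For each $u\in\mathbb B$ there is a biholomorphic involution $\varphi_u$ of $\mathbb B$ that exchanges $0$ and $u$, and $\rho(u,v)=\|\varphi_u(v)\|$ satisfies

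$$1-\rho(u,v)^2=\frac{\delta(u)\delta(v)}{|1-\langle u,v\rangle|^2},\qquad \rho(u,u+h)^2=\frac{\delta(u)\|h\|^2+|\langle u,h\rangle|^2}{|\delta(u)-\langle u,h\rangle|^2}. \tag{12}$$

The first identity is in [16, Sect. 2.2], and the second is a rearrangement of it. Moreover, $\rho$ is a metric on $\mathbb B$, called the pseudohyperbolic metric [7].

Below, $c$ is a small absolute constant, fixed in Sect. 3, and $q=1-c^2$.

---

**Algorithm 2** The RMN-PAGSOR method

1: Choose an integer $m\geqslant1$ and put $\eta=q^m$. Let $l$ be the least positive integer with $(1+6l)\gamma^l\leqslant c\eta$. Set $u_0=z=0$, evaluate $F(0)$ and $F'(0)$, and put $\mu_0=(c^2\eta)^{-2}\|G(0)\|^2_{H(0)^{-1}}$.

2: For $k=0,1,\dots$ do

2.1. If $k\geqslant1$, evaluate $F(u_k)$. If $\rho(z,u_k)>c\eta$, also set $z=u_k$ and evaluate $F'(z)$.

2.2. Let $\theta_k$ be the first of the numbers $\theta=q^m,q^{m-1},\dots,q$ for which

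$$\|G_\nu(u_k)\|^*_{z,\nu}\leqslant c,\qquad\nu=\theta^2\mu_k. \tag{13}$$

Set $\mu_{k+1}=\theta_k^2\mu_k$.

2.3. Obtain $d_k$ by applying $l$ sweeps of Algorithm 1 to $(G'(z)+\mu_{k+1}I)d=-G_{\mu_{k+1}}(u_k)$.

2.4. Set $u_{k+1}=u_k+d_k$.

---

Each test (13) costs two real solves with $H(z)+\nu I$ and no evaluation of $F$. We call step $k$ *full* if $\theta_k=\eta$, and *short* otherwise. For $m=1$ every step is full, so the shifts form a fixed geometric sequence.

## 3 Global Convergence of RMN-PAGSOR Method

**Assumption 1** The domain $\mathbb D$ contains $0$, and the following conditions hold.

(A1) (Structure) $F$ is holomorphic and satisfies (2) at every point of $\mathbb D$.

(A2) (Solvability) $F(u_*)=0$ for some $u_*\in\mathbb D\setminus\{0\}$.

For $0<L\leqslant\infty$, let $\mathcal F(L)$ consist of all systems, in any dimension, that satisfy Assumption 1 on $\mathbb B$ with $-\ln\delta(u_*)\leqslant L$.

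**Definition 1** Let $1\leqslant J\leqslant N$. An *$(N,J)$-method* is a deterministic rule that successively chooses points $p_1,\dots,p_N\in\mathbb D$ and receives $F(p_k)$. When it submits a point, it may also request $F'(p_k)$, at most $J$ times in all. It finally returns some $p_{N+1}\in\mathbb C^n$. Every decision may depend on $n$, $L$, and all earlier answers. We let $e(N,J,L)$ be the infimum, over these methods, of $\sup_{F\in\mathcal F(L)}\operatorname{err}(p_{N+1})$.

Throughout this section, Assumption 1 holds on $\mathbb B$. By (9), the numbers $\langle G'(u)h,h\rangle$ lie in the sector $\Sigma=\{\zeta:|\operatorname{Im}\zeta|\leqslant\operatorname{Re}\zeta\}$. We begin with consequences of the classical Schwarz–Pick lemma.

**Lemma 2** *Let $u,v\in\mathbb B$ and $s=\rho(u,v)$. Then:*

(i) $\|H(u)^{-1/2}(G'(v)-G'(u))H(u)^{-1/2}\|\leqslant\dfrac{2s}{1-s}$.

(ii) $H(v)\preceq\Big(\dfrac{1+s}{1-s}\Big)^{1/2}H(u)$.

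(iii) *If $s\leqslant1/3$, replacing $u$ by $v$ changes each norm in (10) by a factor of at most $2$.*

**Proof** Suppose $s>0$. The holomorphic map $p(\zeta)=\varphi_u(\zeta\varphi_u(v)/s)$ sends the unit disc into $\mathbb B$, with $p(0)=u$ and $p(s)=v$.

(i) The matrix $P(\zeta)=H(u)^{-1/2}(G'(p(\zeta))-\mathrm iS(u))H(u)^{-1/2}$ has a positive definite Hermitian part, and $P(0)=I$. Hence $Z=(P-I)(P+I)^{-1}$ is holomorphic, has norm at most one, and vanishes at $0$. The Schwarz lemma gives $\|Z(s)\|\leqslant s$. Now use $P-I=2Z(I-Z)^{-1}$.

(ii) For $h\ne0$, the function $g(\zeta)=\langle G'(p(\zeta))h,h\rangle$ takes values in $\Sigma\setminus\{0\}$, so $\operatorname{Re}(g^2)\geqslant0$. The Schwarz–Pick lemma for the half-plane gives $|(g^2)'|\leqslant2\operatorname{Re}(g^2)/(1-|\zeta|^2)$. Since $\operatorname{Re}(g^2)\leqslant|g|\operatorname{Re}g$, we obtain $|g'|\leqslant\operatorname{Re}g/(1-|\zeta|^2)$. Integrating the derivative of $\ln\operatorname{Re}g$ over $[0,s]$ proves (ii).

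(iii) Writing $v=\varphi_u(w)$ with $\|w\|=s$, we get $\delta(v)\leqslant\frac{1+s}{1-s}\delta(u)$ from (12). By this bound, (ii), and symmetry, the squared norms change by a factor of at most $2\sqrt2$. ∎

The next lemma controls the whole regularization path, however close it comes to the boundary.

**Lemma 3** *For each $\mu\geqslant0$, the map $G_\mu$ has exactly one zero $v(\mu)$ in $\mathbb B$. Put $\Lambda(\mu)=-\ln\delta(v(\mu))$. For $0\leqslant\nu<\mu$, write*

$$v=v(\mu),\quad e=v(\nu)-v,\quad\Delta=1-\frac{\delta(v(\nu))}{\delta(v)},\quad\bar G=\bar H+\mathrm i\bar S=\int_0^1G'(v+te)\,\mathrm dt.$$

*Here the bars denote means. Then:*

(i) $0\leqslant\Delta\leqslant\min\{1,\Lambda(\nu)-\Lambda(\mu)\}$, *and* $\rho(v,v+te)^2\leqslant t\Delta$ *for* $0\leqslant t\leqslant1$.

(ii) $\frac25H(v)\preceq\bar H\preceq4H(v)$. *Likewise, the mean of $H$ over any segment $[0,a]\subset\mathbb B$ lies between $\frac25H(0)$ and $4H(0)$.*

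(iii) $\|e\|_{v,\mu}^2\leqslant\frac54\Delta$ *and* $\|v\|^2_{H(v)^{-1}}\leqslant4\delta(v)/\mu$.

(iv) *If $\|h\|_{v,\mu}\leqslant1/5$, then $v+h\in\mathbb B$ and $\rho(v,v+h)\leqslant4\|h\|_{v,\mu}$.*

**Proof** Since $H\succ0$, we have $\operatorname{Re}\langle G(a)-G(b),a-b\rangle>0$ for $a\ne b$. This gives uniqueness. It also gives $\operatorname{Re}\langle G_\mu(a),a-u_*\rangle>0$ on any sphere $\|a\|=R$ with $\|u_*\|<R<1$. The linear homotopy from $G_\mu(a)$ to $a-u_*$ thus has no zero on that sphere, and existence follows from the Brouwer degree.

(i) Write $\delta=\delta(v)$. Subtracting the equations for $v(\mu)$ and $v(\nu)$ yields

$$(\mu-\nu)v=(\bar G+\nu I)e. \tag{14}$$

Hence $\langle v,e\rangle\in\Sigma$ and $\mu\operatorname{Re}\langle v,e\rangle\geqslant\|e\|^2_{\bar H}$. It follows that

$$\delta\Delta=2\operatorname{Re}\langle v,e\rangle+\|e\|^2\geqslant\frac2\mu\|e\|_{\bar H}^2+\|e\|^2. \tag{15}$$

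So $\Delta\geqslant0$, and the upper bounds follow from $\Delta=1-\exp(\Lambda(\mu)-\Lambda(\nu))$.

The number $a=\langle v,e\rangle/\delta$ lies in $\Sigma$ and has real part at most $1/2$. Thus $|a|^2\leqslant2(\operatorname{Re}a)^2\leqslant\operatorname{Re}a$, which implies $|1-ta|\leqslant1$. By (12) and the concavity of $\delta(\cdot)$,

$$1-\rho(v,v+te)^2=\frac{\delta(v+te)}{\delta\,|1-ta|^2}\geqslant1-t\Delta.$$

(ii) We have $\rho(v,v+te)\leqslant\sqrt t$, and also $\rho(0,ta)\leqslant\sqrt t$ for $a\in\mathbb B$. Both claims follow from Lemma 2(ii) and

$$\int_0^1\Big(\frac{1+\sqrt t}{1-\sqrt t}\Big)^{\pm1/2}\mathrm dt=2\pm\frac\pi2.$$

(iii) The first bound follows from (15) and (ii). For the second, take $\nu=0$. By (ii), (14), (7), and (15),

$$\mu\|v\|_{H(v)^{-1}}\leqslant2\|\bar Ge\|_{\bar H^{-1}}\leqslant2\sqrt2\,\|e\|_{\bar H}\leqslant2\sqrt{\mu\delta}.$$

(iv) Let $r=\|h\|_{v,\mu}$. By (iii),

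$$\delta\|h\|^2+|\langle v,h\rangle|^2\leqslant\delta\|h\|^2+\frac{4\delta}\mu\|h\|^2_{H(v)}\leqslant4\delta^2r^2.$$

Since also $\|h\|^2\leqslant\delta r^2$, we get $\delta(v+h)\geqslant\delta(1-4r-r^2)>0$. Then (12) gives $\rho(v,v+h)\leqslant2r/(1-2r)\leqslant4r$. ∎

Part (i) says that the *squared* distances between successive points of the path add up to at most $\Lambda(0)=-\ln\delta(u_*)$. Part (iv) says that the norm (10) controls the metric $\rho$ along the path.

From now on, $C$ denotes absolute constants that do not depend on $c$. We impose finitely many upper bounds on $c$, beginning with $c\leqslant1/75$, and then regard it as fixed. For Algorithm 2, put

$$v_k=v(\mu_k),\qquad r_k=\|u_k-v_k\|_{v_k,\mu_k},\qquad\Lambda_k=\Lambda(\mu_{k+1})-\Lambda(\mu_k)\geqslant0.$$

**Lemma 4** *If $c$ is small enough, Algorithm 2 is well defined for every $m$, its iterates lie in $\mathbb B$, and:*

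(i) $r_0\leqslant5c^2\eta$, *and* $r_k\leqslant c^{3/2}$ *for all* $k$.

(ii) $r_{k+1}\leqslant Cc\,(c\eta+r_k+\sqrt{\Lambda_k})$.

(iii) *If step $k$ is short, then* $c\theta_k\leqslant C(r_k+\sqrt{\Lambda_k+\Lambda_{k+1}})$.

**Proof** With $\bar G$ the mean of $G'$ over $[0,v_0]$, we have $(\bar G+\mu_0I)v_0=-G(0)$. Taking the real part of the inner product with $v_0$ and using Lemma 3(ii), we find

$$\|v_0\|\leqslant\|v_0\|_{0,\mu_0}\leqslant\tfrac52\mu_0^{-1/2}\|G(0)\|_{H(0)^{-1}}=\tfrac52c^2\eta.$$

Lemma 2(iii) gives $r_0\leqslant5c^2\eta\leqslant c^{3/2}$.

Suppose that $u=u_k$ and $\mu=\mu_k$ have been constructed and that $r=r_k\leqslant c^{3/2}$. Write $v=v_k$. By Lemma 3(iv), the convex set $U=\{a:\|a-v\|_{v,\mu}\leqslant5c\}$ lies in $\mathbb B$, and it contains $u$. After step 2.1, every $a\in U$ satisfies

$$\rho(z,a)\leqslant c\eta+4r+4\|a-v\|_{v,\mu}\leqslant25c\leqslant\tfrac13.$$

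Let $0<\theta<1$, $\nu=\theta^2\mu$, and $A=G'(z)+\nu I$. Integrating Lemma 2(i) along a segment gives, for $a,b\in U$,

$$\|G_\nu(a)-G_\nu(b)-A(a-b)\|^*_{z,\nu}\leqslant C\big(c\eta+r+\|a-v\|_{v,\mu}+\|b-v\|_{v,\mu}\big)\|a-b\|_{z,\nu}. \tag{16}$$

We first examine the test (13). Write

$$G_\nu(u)=[G_\nu(u)-G_\nu(v)]-(\mu-\nu)v.$$

By (16), (7), (11), and Lemma 2(iii), the bracket has $\|\cdot\|^*_{z,\nu}$-norm at most $Cr/\theta$. The other term can be bounded in two ways. Lemma 3(iii) gives

$$\|(\mu-\nu)v\|^*_{v,\nu}\leqslant2(1-\theta^2)/\theta,$$

while (14), (7), (11), and Lemma 3 give

$$\|(\mu-\nu)v\|^*_{v,\nu}\leqslant4\sqrt2\,\|v(\nu)-v\|_{v,\nu}\leqslant C\sqrt{\Lambda(\nu)-\Lambda(\mu)}/\theta.$$

Consequently,

$$\theta\|G_\nu(u)\|^*_{z,\nu}\leqslant C\Big(r+\min\big\{1-\theta^2,\sqrt{\Lambda(\nu)-\Lambda(\mu)}\big\}\Big). \tag{17}$$

For $\theta=q$, the right side is at most $Cc^{3/2}$. So $q$ passes the test when $c$ is small, and $\theta_k$ exists.

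Now take $\nu=\mu_{k+1}$ and define

$$\Phi(a)=a-A^{-1}G_\nu(a),\qquad V=\{a:\|a-u\|_{z,\nu}\leqslant2c\}.$$

By (11) and Lemma 2(iii), points of $V$ satisfy $\|a-v\|_{v,\mu}\leqslant r+4c$, so $V\subset U$. By (7) and (16), the Lipschitz constant of $\Phi$ on $V$ in the norm $\|\cdot\|_{z,\nu}$ is at most $Cc\leqslant1/2$. By (7) and (13), $\|\Phi(u)-u\|_{z,\nu}\leqslant c$. Hence $\Phi$ is a contraction of $V$ into itself, and its fixed point is $v_{k+1}$.

The quantity $\sigma=\|v_{k+1}-v\|_{v,\mu}$ is therefore at most $5c$. By Lemma 3 it is also at most $2\sqrt{\Lambda_k}$. From (16) and Lemma 1, respectively,

$$\|\Phi(u)-v_{k+1}\|_{z,\nu}\leqslant Cc(c\eta+r+\sigma),\qquad\|u_{k+1}-\Phi(u)\|_{z,\nu}\leqslant c^2\eta.$$

Moving the base point from $z$ to $v_{k+1}\in U$, we obtain $r_{k+1}\leqslant Cc(c\eta+r+\sigma)$. This proves (ii). It also gives $r_{k+1}\leqslant Cc^2\leqslant c^{3/2}$, which closes the induction and proves (i).

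If step $k$ is short, then $\theta=q\theta_k$ was rejected. The corresponding shift is $\nu=q^2\mu_{k+1}\geqslant\mu_{k+2}$. As $\Lambda$ is nonincreasing, (17) yields (iii). ∎

**Theorem 1** *There are absolute constants $c>0$ and $C_1\geqslant1$ with the following property. For every $F\in\mathcal F(L)$ and every $m\geqslant1$, the iterates of Algorithm 2 converge to $u_*$, and:*

(i) $\operatorname{err}(u_k)\leqslant C_1\big(1+\eta^{-1}\min\{1,\sqrt L\}\big)\,\theta_0\theta_1\cdots\theta_{k-1}$.

(ii) *The sum of $\theta_k^2$ over all short steps is at most $C_1L$.*

(iii) *The entire iteration uses at most $1+C_1L/\eta^2$ Jacobians.*

**Proof** Define $\hat r_0=0$ and $\hat r_{k+1}=\frac12\hat r_k+\sqrt{\Lambda_k}$. Then $\hat r_{k+1}^2\leqslant\frac12\hat r_k^2+2\Lambda_k$, and $\sum_k\Lambda_k\leqslant L$. For small $c$, Lemma 4(i)–(ii) and induction give

$$r_k\leqslant c^{3/2}\eta+\hat r_k,\qquad\sum_k\hat r_k^2\leqslant4L. \tag{18}$$

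(i) By (18), Lemma 4(i), and Lemma 3(iii) with $\nu=0$,

$$\|u_k-u_*\|_{v_k,\mu_k}\leqslant\eta+4\min\{1,\sqrt L\}.$$

Lemma 2(ii) gives $H(0)\preceq2\delta(v_k)^{-1/2}H(v_k)$, so $\|h\|_{H(0)}\leqslant\sqrt{2\mu_k}\,\|h\|_{v_k,\mu_k}$ for all $h$. Lemma 3(ii) on $[0,u_*]$, together with (7), gives $\|G(0)\|_{H(0)^{-1}}\leqslant4\sqrt2\,\|u_*\|_{H(0)}$. Therefore

$$\sqrt{\mu_k}\leqslant\frac{4\sqrt2}{c^2\eta}\|u_*\|_{H(0)}\,\theta_0\cdots\theta_{k-1}.$$

These estimates prove (i). Convergence follows because $\theta_k\leqslant q$.

(ii) Insert (18) into Lemma 4(iii). Since $\eta\leqslant\theta_k$, the term $Cc^{3/2}\eta$ is at most $c\theta_k/2$ for small $c$. Hence each short step satisfies $c^2\theta_k^2\leqslant C(\hat r_k^2+\Lambda_k+\Lambda_{k+1})$. Summation proves (ii).

(iii) Let $j<k$ be consecutive steps at which the Jacobian is evaluated. By Lemma 3(i) and (iv),

$$c\eta<\rho(u_j,u_k)\leqslant4r_j+4r_k+\sqrt{\Lambda(\mu_k)-\Lambda(\mu_j)}.$$

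If $8c^{3/2}\leqslant c/2$, then (18) implies

$$c^2\eta^2\leqslant C\big(\hat r_j^2+\hat r_k^2+\Lambda(\mu_k)-\Lambda(\mu_j)\big).$$

Over all such pairs, the right sides add up to at most $CL$. ∎

Three choices of $m$ now give the upper bounds announced in Sect. 1.

**Theorem 2** *There is an absolute constant $C_0$ such that the following hold.*

(i) *For $m=1$ and every $F\in\mathcal F(\infty)$, we have $\operatorname{err}(u_k)\leqslant C_0q^k$. Each step uses one value of $F$, at most one Jacobian, and at most $C_0$ real solves, all with the same matrix.*

(ii) $e(N,J,L)\leqslant(C_0\min\{1,\sqrt{L/J}\})^N$ *for $1\leqslant J\leqslant N$.*

(iii) *Fix $L<\infty$ and let $X=\ln(1/\varepsilon)\to\infty$. For a suitable $m$, Algorithm 2 reaches $\operatorname{err}\leqslant\varepsilon$, uniformly on $\mathcal F(L)$, with at most*

$$(2+o(1))\frac X{\ln X}\ \text{ values of }F,\qquad O\Big(\frac X{\ln^2X}\Big)\ \text{ Jacobians},\qquad\frac{(1+o(1))X}{\ln(1+\sqrt2)}\ \text{ real solves}.$$

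**Proof** (i) This is Theorem 1(i) with $\eta=q$, for which $l$ is an absolute constant.

(ii) Put $s=2\sqrt{C_1L/J}$. If $s>q$, return $0$, whose error is $1$. Otherwise let $\eta$ be the smallest power of $q$ that is at least $s$, so that $s\leqslant\eta<s/q$. By Theorem 1(iii), at most $1+\lfloor J/4\rfloor\leqslant J$ Jacobians are used. The request for a Jacobian in step 2.1 does not depend on $F(u_k)$, so returning $u_N$ defines an $(N,J)$-method. By Theorem 1(ii),

$$\sum_{k<N}\theta_k^2\leqslant N\eta^2+C_1L\leqslant2N\eta^2.$$

The arithmetic-geometric mean inequality and Theorem 1(i) give $\operatorname{err}(u_N)\leqslant C_1(1+\sqrt J)(\sqrt2\eta)^N$. Since $1+\sqrt J\leqslant2^N$, the claim follows.

(iii) Let $\eta$ be the smallest power of $q$ that is at least $X^{-1/2}\ln X$. Then

$$\ln\frac1\eta=\Big(\frac12+o(1)\Big)\ln X,\qquad m=O(\ln X),\qquad2l+2=(1+o(1))\frac{\ln(1/\eta)}{\ln(1+\sqrt2)}.$$

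By Theorem 1, there are at most $N_1=\lfloor C_1L/\eta^2\rfloor=O(X/\ln^2X)$ short steps and at most $N_1+1$ Jacobians. The required accuracy is guaranteed after

$$N_2=1+\Big\lceil\frac{X+\ln(2C_1)}{\ln(1/\eta)}\Big\rceil$$

full steps. Thus $N_1+N_2$ steps suffice, and they use at most $(N_1+N_2)(2l+2)+2mN_1$ real solves. Substitution gives the three bounds. ∎

## 4 Lower Bounds

We construct two families of systems, one on the ball and one on the polydisc. Both have the form $F=(1-\mathrm i)^{-1}\nabla f$, where $f$ is holomorphic and $\nabla f$ is its vector of complex partial derivatives. Then $G'=\nabla^2f$ is symmetric, and (A1) amounts to (9).

### 4.1 Optimality on the Ball

**Example 1** Fix $1\leqslant J\leqslant N$ and $L$, and put

$$\sigma=\tfrac12\min\{1,\sqrt{L/J}\},\qquad\kappa=10^{-4},\qquad\tau=\kappa\sigma.$$

Let $\mathcal I\subset\{1,\dots,N\}$ contain $1$ and have at most $J+1$ elements. For $1\leqslant k\leqslant N+1$, define successively

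$$\delta_k=1-\sum_{j<k}s_j^2,\qquad s_k=\begin{cases}\sigma\sqrt{\delta_k},&k\in\mathcal I,\\ \tau s_{k-1},&k\notin\mathcal I,\end{cases}\qquad\lambda_k=\frac{\tau^{2k}}{s_k^2}.$$

Induction gives

$$0<s_k\leqslant\sigma\sqrt{\delta_k},\qquad\delta_{k+1}\geqslant\tfrac34\delta_k,\qquad s_{k+1}\geqslant\tau s_k,\qquad\lambda_{k+1}\leqslant\lambda_k. \tag{19}$$

As $\mathcal I$ varies, the $\lambda_k$ take finitely many values. Let $D$ be a diagonal matrix in which each of these values occurs $3N+3$ times. This fixes $n$ and $D$ independently of $\mathcal I$.

Take real orthonormal vectors $w_1,\dots,w_{N+1}$ with $Dw_k=\lambda_kw_k$. For $g\in\mathcal I$, put

$$\xi_k(u)=\sqrt{\lambda_k}\,w_k^{\mathrm T}u,\qquad a_g=\sum_{j<g}s_jw_j,\qquad y_g(u)=\frac{\sqrt{\delta_g}\,w_g^{\mathrm T}u}{1-a_g^{\mathrm T}u}.$$

For $k\geqslant2$, let $g(k)$ be the largest element of $\mathcal I$ that is less than $k$. Finally, set $b_{N+2}=0$ and $b_k=\tau+\tau^2b_{k+1}$, so that $0<b_k\leqslant2\tau$ for $k\leqslant N+1$. We define

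$$f(u)=\frac12u^{\mathrm T}Du-b_1\xi_1-\sum_{k=2}^{N+1}\frac{b_k}\sigma\,y_{g(k)}\,\xi_{k-1}(\xi_k-\tau\xi_{k-1}). \tag{20}$$

**Lemma 5** *The system of Example 1 belongs to $\mathcal F(L)$. Its solution is $u_*=\sum_ks_kw_k$, and $H(0)=D$.*

**Proof** Split the indices into blocks, each starting at an element of $\mathcal I$. The block starting at $g$ contributes at most $\sigma^2\delta_g/(1-\tau^2)$ to $\|u_*\|^2$. Hence

$$-\ln\delta(u_*)\leqslant-|\mathcal I|\ln\Big(1-\frac{\sigma^2}{1-\tau^2}\Big)\leqslant2(J+1)\sigma^2\leqslant L.$$

At $u_*$ we have $\xi_k=\tau^k$ and $y_g=\sigma$, and all factors $\xi_k-\tau\xi_{k-1}$ vanish. Therefore

$$\nabla f(u_*)=\sum_{k=1}^{N+1}\tau^{k-1}(\tau-b_k+\tau^2b_{k+1})\nabla\xi_k=0.$$

The sum in (20) vanishes to third order at $0$, so $H(0)=D$.

It remains to verify (9). Fix $u\in\mathbb B$ and $h\in\mathbb C^n$. For $g\in\mathcal I$, let $f_g$ collect the terms of the sum in (20) with $g(k)=g$. Put $B_g=\{g\}\cup\{k:g(k)=g\}$ and

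$$t_g^2=\sum_{j\in B_g}|\xi_j(h)|^2+\sum_{j<g}2^{j-g}|\xi_j(h)|^2.$$

Each index belongs to at most two sets $B_g$, so $\sum_gt_g^2\leqslant3\|h\|_D^2$. By (19) and the Cauchy–Schwarz inequality,

$$\sqrt{\lambda_g}\,|a_g^{\mathrm T}h|\leqslant\sum_{j<g}\frac{\tau^{g-j}s_j^2}{\sigma\sqrt{\delta_g}}|\xi_j(h)|\leqslant\sigma\sqrt{\delta_g}\sum_{j<g}\Big(\frac{4\tau}3\Big)^{g-j}|\xi_j(h)|\leqslant\frac12\sqrt{\delta_g}\,t_g. \tag{21}$$

Let $d=|1-a_g^{\mathrm T}u|$. Since $\|u\|<1$,

$$\delta_g\leqslant2(1-\|a_g\|)\leqslant2d,\qquad\sum_{j\geqslant g}|w_j^{\mathrm T}u|^2\leqslant1-|a_g^{\mathrm T}u|^2\leqslant2d.$$

If $t_g=0$, then $f_g$ is constant in the direction $h$. Otherwise consider $u'=u+\zeta h$ with $|\zeta|\leqslant R:=\sqrt{\lambda_gd}/(2t_g)$. The preceding bounds, (19), and (21) give

$$|1-a_g^{\mathrm T}u'|\geqslant\frac d2,\qquad|w_g^{\mathrm T}u'|\leqslant2\sqrt d,\qquad\sum_{j\in B_g}|\xi_j(u')|^2\leqslant4\lambda_gd.$$

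Thus the rational function $f_g$ has no pole on this disc, $|y_g(u')|\leqslant6$, and

$$|f_g(u')|\leqslant2\kappa\cdot6\cdot(1+\tau)\cdot4\lambda_gd\leqslant54\kappa\lambda_gd.$$

Cauchy's estimate yields $|h^{\mathrm T}\nabla^2f_g(u)h|\leqslant108\kappa\lambda_gd/R^2=432\kappa t_g^2$.

Summing over $g$, we see that the complex symmetric matrix $E=D^{-1/2}\nabla^2f(u)D^{-1/2}-I$ satisfies $|x^{\mathrm T}Ex|\leqslant1296\kappa\|x\|^2$ for all $x$. Polarization gives $\|E\|\leqslant1296\kappa<1/2$. The real and imaginary parts of $E$ obey the same bound, so $H(u)\pm S(u)\succ0$. ∎

**Theorem 3** *For $1\leqslant J\leqslant N$ and $0<L\leqslant\infty$,*

$$e(N,J,L)\geqslant\big(10^{-5}\min\{1,\sqrt{L/J}\}\big)^N.$$

**Proof** Given an $(N,J)$-method, we choose the data of Example 1 while it runs. When it submits $p_k$, put $k$ into $\mathcal I$ if $k=1$ or a Jacobian is requested. This determines $s_k$ and $\lambda_k$. Choose a real unit vector $w_k$ in the $\lambda_k$-eigenspace of $D$, orthogonal to $w_1,\dots,w_{k-1}$ and to the real and imaginary parts of $p_1,\dots,p_k$. There are fewer than $3N+3$ conditions, so this is possible. Answer the query using (20) with the sum cut off after index $k$. When the method returns $p_{N+1}$, choose $w_{N+1}$ in the same way.

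These answers agree with the final function. Indeed, for $j>k$, both $\xi_{j-1}$ and $\xi_j$ vanish at $p_k$. The $j$th term of the sum therefore has zero gradient there. If a Jacobian was requested at $p_k$, then $g(j)\geqslant k$. In that case $y_{g(j)}(p_k)=0$ as well, and the Hessian of the term also vanishes.

Since $\xi_{N+1}(p_{N+1})=0$, we have $\|p_{N+1}-u_*\|_D\geqslant\tau^{N+1}$, whereas $\|u_*\|_D\leqslant2\tau$. Hence $\operatorname{err}(p_{N+1})\geqslant(\tau/2)^N$. ∎

Theorems 2(ii) and 3 prove (5).

**Corollary 1** *Let $N(\varepsilon,L)$ be the least $N$ with $e(N,N,L)\leqslant\varepsilon$. As $\varepsilon\to0$,*

$$N(\varepsilon,\infty)=\Theta\Big(\ln\frac1\varepsilon\Big),\qquad N(\varepsilon,L)=(2+o(1))\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}\quad\text{for fixed }L<\infty.$$

**Proof** The upper bounds are Theorem 2(i) and (iii). By Theorem 3, it is necessary that $N\ln10^5\geqslant\ln(1/\varepsilon)$ when $L=\infty$, and that $\frac12N\ln N+O(N)\geqslant\ln(1/\varepsilon)$ when $L$ is fixed and finite. ∎

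### 4.2 Failure of Logarithmic Complexity on the Polydisc

Let $\mathbb P=\{u\in\mathbb C^n:\|u\|_\infty<1\}$, and keep the error measure (4).

**Example 2** Let $n=3N+4$ and $t=n^{-25}$. Write $\mathbf 1$ for the vector of ones and $P=I-\mathbf 1\mathbf 1^{\mathrm T}/n$. Take real orthonormal vectors $w_1,\dots,w_{N+1}$ orthogonal to $\mathbf 1$, and put $w_{N+2}=0$ and $d_j=(w_j-w_{j+1})/2$. Using principal powers, define

$$s(u)=t+\sum_{i=1}^n(1-u_i),\qquad\psi(s,y)=\frac8{45}\Big[(s+y)^{9/4}+(s-y)^{9/4}-2s^{9/4}\Big]-\frac12s^{1/4}y^2,$$

$$f_0(u)=\frac12s(u)^{1/4}u^{\mathrm T}Pu+\sum_{j=1}^{N+1}\psi\big(s(u),d_j^{\mathrm T}u\big). \tag{22}$$

We have $s(u)\pm d_j^{\mathrm T}u=t+\sum_i(1\mp d_{j,i})(1-u_i)$ and $|d_{j,i}|\leqslant1$. On $\mathbb P$, these numbers and $s(u)$ therefore have real part at least $t$ and modulus at most $3n$. In particular, $f_0$ is holomorphic on $\mathbb P$. With $s_*=(n+1)t$, we set

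$$f(u)=f_0(u)-(b_0\mathbf 1+b_1w_1)^{\mathrm T}u+\frac K2(s(u)-s_*)^2. \tag{23}$$

The constants $K,b_0,b_1$ are chosen in the next proof and do not depend on the $w_j$.

**Theorem 4** *There is an absolute constant $C_2$ with the following property. For every $(N,N)$-method on $\mathbb P\subset\mathbb C^n$, where $n=3N+4$, some system satisfies Assumption 1 on $\mathbb P$ and has*

$$\|u_*\|_\infty^2\leqslant1-n^{-25},\qquad\operatorname{err}(p_{N+1})\geqslant n^{-C_2}.$$

**Proof** We first choose $K$ so that (9) holds. With $y_j=d_j^{\mathrm T}u$,

$$P\nabla^2f_0P=s^{1/4}\Big(P-\sum_jd_jd_j^{\mathrm T}\Big)+\frac12\sum_j\Big[(s+y_j)^{1/4}+(s-y_j)^{1/4}\Big]d_jd_j^{\mathrm T}.$$

Here $\sum_jd_jd_j^{\mathrm T}\preceq P$, and each fourth root has modulus at least $t^{1/4}$ and argument in $[-\pi/8,\pi/8]$. Since $\cos\frac\pi8-\sin\frac\pi8>\frac12$, the real symmetric matrices $Y_\pm=\operatorname{Re}\nabla^2f_0\pm\operatorname{Im}\nabla^2f_0$ satisfy $PY_\pm P\succeq\frac12t^{1/4}P$. Differentiating (22) and using the bounds stated after it gives $\|Y_\pm\|\leqslant B:=n^C$ on $\mathbb P$.

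Take $K=4B^2t^{-1/4}+B+1$. For real $h$, put $a=\|Ph\|$ and $b=\|h-Ph\|$. Since $H\pm S=Y_\pm+K\mathbf 1\mathbf 1^{\mathrm T}$,

$$h^{\mathrm T}(H\pm S)h\geqslant\tfrac12t^{1/4}a^2-2Bab+(K-B)b^2\geqslant\tfrac14t^{1/4}\|h\|^2.$$

This proves (9), and shows that the condition number of $H(0)$ is bounded by a fixed power of $n$.

We next place the solution. For real $r$, we have $\partial_y\psi(s_*,\mathrm ir)=\mathrm i\chi(r)$, where $\chi$ is real and

$$\chi'(r)=\operatorname{Re}(s_*+\mathrm ir)^{1/4}-s_*^{1/4}.$$

Put $r_*=16n^8s_*$. Then $\chi'(r)\geqslant n^2s_*^{1/4}$ for $r\geqslant r_*$. Starting from $z_{N+2}=0$ and $r_{N+1}=r_*$, we can therefore define $z_j$ for $j\geqslant1$, and $r_{j-1}\geqslant r_j$ for $j\geqslant2$, by

$$z_j=z_{j+1}+2r_j,\qquad\chi(r_{j-1})=\chi(r_j)+2s_*^{1/4}z_j. \tag{24}$$

The bound on $\chi'$ gives $r_{j-1}\leqslant r_j+2z_j/n^2$. As $N+1\leqslant n/3$, backward induction yields $r_j\leqslant2r_*$ and $z_j\leqslant\frac43nr_*$. Since $n\geqslant7$,

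$$\sum_jz_j^2\leqslant n^3r_*^2\leqslant512\,n^{21}t^2\leqslant t/2.$$

The point $u_*=(1-t)\mathbf 1+\mathrm i\sum_jz_jw_j$ thus satisfies $\|u_*\|_\infty^2\leqslant(1-t)^2+t/2\leqslant1-t$. Moreover, $s(u_*)=s_*$ and $d_j^{\mathrm T}u_*=\mathrm ir_j$, so

$$P\nabla f_0(u_*)=\mathrm i\sum_j\big(s_*^{1/4}z_jw_j+\chi(r_j)d_j\big).$$

By (24), this vector equals $b_1w_1$ with $b_1=\mathrm i\big(s_*^{1/4}z_1+\chi(r_1)/2\big)$. The remaining component of $\nabla f_0(u_*)$ is $b_0\mathbf 1$, with

$$b_0=\frac18s_*^{-3/4}\sum_jz_j^2-\sum_j\partial_s\psi(s_*,\mathrm ir_j).$$

Neither constant depends on the $w_j$, and with these values in (23) we have $\nabla f(u_*)=0$.

Finally, when the method produces $p_k$, where $1\leqslant k\leqslant N+1$, choose $w_k$ orthogonal to $\mathbf 1$, to the earlier $w_j$, and to the real and imaginary parts of $p_1,\dots,p_k$. These are $3k<n$ conditions. Then $d_j^{\mathrm T}p_k=0$ for $j\geqslant k$. The function $\psi$ vanishes to fourth order at $y=0$, so the terms with $j\geqslant k$ contribute nothing to $F(p_k)$ or $F'(p_k)$. Each query can therefore be answered consistently from $w_1,\dots,w_k$ alone.

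The output satisfies $\|p_{N+1}-u_*\|\geqslant z_{N+1}\geqslant t$, while $\|u_*\|\leqslant\sqrt n$. Together with the bound on the condition number of $H(0)$, this proves the theorem. ∎

A deterministic guarantee of accuracy $\varepsilon$ on polydiscs of all dimensions consequently requires $N\geqslant(\varepsilon^{-1/C_2}-4)/3$ evaluations.

## 5 Conclusion

For holomorphic systems satisfying (2) on a ball centered at the initial guess, the existence of a solution in the ball suffices for convergence of the RMN-PAGSOR method at an absolute rate. One fixed set of PAGSOR parameters serves the whole class. The bounds (5) determine, up to a constant in the convergence factor, how much deterministic methods can gain from Jacobian evaluations in unrestricted dimension. The polydisc shows that the shape of the domain cannot be ignored.

The constants have not been optimized, and we make no claim about practical running times. With a direct solver, each new shift needs a new real factorization even when the Jacobian is reused. Our lower bounds count evaluations, not real solves, and do not cover randomized methods. It remains to be determined whether an absolute rate is possible on the ball when $W(u)$ is indefinite.
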